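# Robust Forecasting with Arbitrary Loss: A Sharp Finite-Sample Efficiency Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how efficiently a forecaster can use data when the set of plausible forecast distributions must be estimated. Christensen, Moon, and Schorfheide showed that Bayesian robust forecasts remain asymptotically efficient under a change of prior, provided the decision space is finite and maximum risk is directionally differentiable. For multinomial and smooth parametric random samples, we replace this limit statement with a finite-sample inequality that holds uniformly over all decision spaces and all bounded measurable maximum risk functions. Under a smooth change of prior, integrated excess maximum risk is within a factor $1+O(\log n/n)$ of the optimum, up to a remainder smaller than any given power of $1/n$. This rate is sharp. Gaussian quasi-Bayesian forecasts, which the existing theory treats as equivalent, have worst-case rate $n^{-1/2}$ up to logarithms. For discrete forecasts with Lipschitz risk and regular decision boundaries, we remove the logarithm, extend efficiency to asymptotically equivalent forecasts, and quantify the inefficiency of plug-in rules.

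JEL CLASSIFICATION: C11, C44, C53

KEY WORDS: Statistical Decision Theory, Forecasting, Partial Identification, Minimax Regret, Higher-Order Efficiency, Comparison of Experiments.

## 1 Introduction

This paper concerns a forecaster who knows only that the forecast distribution lies in a set, and who must estimate the reduced-form parameter $P\in\mathbb R^k$ that determines this set. Christensen, Moon, and Schorfheide (2020, henceforth CMS) propose taking the worst case over the set and averaging over a posterior for $P$. The resulting *Bayesian robust forecast* is exactly optimal when the same prior is used to construct it and to evaluate it. Their main results, Theorems 5.4 and 5.11, state that asymptotically equivalent forecasts are optimal in the limit. Forecasts based on other priors are the leading case.

How much is lost by using another prior, and does the answer depend on the smoothness of the problem? One would expect smoothness to be essential, since the existing proofs pass through a delta method. One would also expect a relative loss of order $n^{-1/2}$ in unfavorable problems, since that is the distance between the two posteriors. Both expectations turn out to be wrong.

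We obtain three sets of results. First, we bound the loss in finite samples without any smoothness condition on the decision problem (Theorem 3.3). The decision space is arbitrary, and maximum risk may be discontinuous or vary with $n$. For a smooth change of prior the relative loss is $O(\log n/n)$, and this rate cannot be improved. The proof shows that the wrong prior costs no more than a constant times the value of a bounded number of additional observations, up to a second-order term.

Second, we separate procedures that the limit theory cannot rank. The worst-case relative loss of the Gaussian quasi-Bayesian forecast is $n^{-1/2}$ up to logarithms (Proposition 3.7). In the worst case, therefore, approximating the likelihood is much more costly than misspecifying the prior.

Third, we return to binary and multinomial forecasts. When $k\ge2$, the criterion of CMS typically diverges for every forecast, so equality of its limits is uninformative. We prove convergence of the *ratio* of risks for asymptotically equivalent forecasts, with the exact rate $1/n$ for Bayesian ones (Theorem 4.2). We also show how the cost of non-equivalence depends on the dimension of the set on which it occurs (Proposition 4.3).

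These gains have a price. CMS allow any locally asymptotically normal model that satisfies their high-level conditions. We use random sampling from a finite-dimensional model with a bounded parameter space and uniform regularity conditions.

Several strands of earlier work bear on our results. The closest is Christensen, Moon, and Schorfheide (2026), which extends CMS to general discrete decisions and to semiparametric models. It establishes the optimality of Bayesian, quasi-Bayesian, and bootstrap rules under a limiting criterion that builds on Hirano and Porter (2009). We do not treat semiparametric models. Local minimax criteria are studied by Kido (2023) and by Montiel Olea, Qiu, and Stoye (2026), who also discuss a minimax extension due to Xu. These papers give first-order limit results that rest on directional derivatives.

The insensitivity of Bayes tests to the prior goes back at least to Johnson and Truax (1974). Measuring efficiency in observations is due to Hodges and Lehmann (1970), and the reading of a prior as extra data is familiar for conjugate families (Diaconis and Ylvisaker, 1979). Mammen (1986) showed that one more observation lowers a bounded risk by $O(1/n)$. That additive bound is too coarse here, because the optimal excess risk is itself often of order $1/n$; see, e.g., Komiyama et al. (2021). We prove a multiplicative version using a known device, namely hiding a synthetic observation at a random position in the sample (see Axelrod et al., 2020, 2024).

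Section 2 sets out the problem. Section 3 treats arbitrary loss, Section 4 treats discrete forecasts, and Section 5 concludes. The Appendix contains the proofs.

## 2 Setup, Examples, and Objectives

### 2.1 Setup

The data $X_n=(W_1,\dots,W_n)$ are i.i.d. with density $f_P$, where $P$ lies in a bounded Borel set $\mathcal P\subset\mathbb R^k$. We write $F_{n,P}$ and $\mathbb E_P$ for probability and expectation under $P$. The outcome $Y$ has distribution $\mathbb P_\theta$ for some $\theta\in\Theta_0(P)$. A decision $d$ in a measurable space $\mathcal D$ has maximum risk
$$R(d,P)=\sup_{\theta\in\Theta_0(P)}\mathbb E_\theta[\ell(Y,d)].$$
Maximum regret is handled identically, because we never use the form of $R$. A *problem* is any pair $(\mathcal D,R)$ with $0\le R\le1$ for which $R$ and the excess maximum risk
$$L(d,P)=R(d,P)-\inf_{d'\in\mathcal D}R(d',P)$$
are jointly measurable.

A forecast $d_n$ is a measurable, possibly randomized, function of $X_n$. Given a prior $\pi$, its integrated excess maximum risk and the optimal value are
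$$\mathcal B_n(d_n)=\int\mathbb E_P[L(d_n(X_n),P)]\,d\pi(P),\qquad \mathcal B_n^*=\inf_{d_n}\mathcal B_n(d_n).$$

The forecaster uses a prior $\tilde\pi$ that may differ from $\pi$. The Bayesian robust forecast $\tilde d_n$ minimizes the mean of $R(d,P)$ under the $\tilde\pi$-posterior. We write $\Pi_n$ for the $\pi$-posterior and $d_n^*$ for the corresponding forecast. Whenever we refer to such a minimizer, we assume that a measurable one exists. Ties may be broken in any way.

### 2.2 Examples

**Example 1: Dynamic discrete choice.** In the panel model of Honoré and Tamer (2006) and CMS, $W_i$ is a choice history and $P$ is the vector of history probabilities. The extreme forecast probabilities $p_L(P)$ and $p_U(P)$ are the values of nested optimization problems whose feasible sets move with $P$. Even their continuity can be hard to check. Under classification loss, $R(0,P)=p_U(P)$ and $R(1,P)=1-p_L(P)$. □

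**Example 2: Probability forecasts.** CMS derive Bayesian robust forecasts for quadratic and logarithmic loss, but their efficiency theorems do not cover them. Both are problems in our sense, the latter after restricting $d$ to $[\varepsilon,1-\varepsilon]$ and rescaling. So are the fractional treatment decisions of Manski (2007). □

**Example 3: Intersection bounds.** Let $W_i\sim N(P,I_2)$ and let $\pi$ be uniform on $\mathcal P=(0,\frac12)^2$. Take $p_L(P)=\max(P_1,P_2)$, $p_U(P)=\frac34$, and classification loss. The oracle switches its forecast along a boundary with a corner at $(\frac14,\frac14)$. □

### 2.3 Objectives

By a change of variables, the local criterion of CMS equals $n^{(k+1)/2}\mathcal B_n(d_n)$, and their theorems state that its limit is minimal. We call $\{d_n\}$ *ratio-efficient* if
$$\mathcal B_n(d_n)/\mathcal B_n^*\to1.$$
This implies that the limit of the CMS criterion, whenever it exists, is minimal. It also remains informative when that limit is zero or infinite. Our aim is to prove ratio efficiency and to find its rate.

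## 3 Efficiency for Arbitrary Loss

### 3.1 Regularity Conditions

Throughout, $c$ and $C$ denote positive finite constants whose values may change from line to line.

**Assumption 3.1.** One of the following holds.

(M) $W_i$ takes $k$ values, and $P$ is the vector of their probabilities.

(S) $\mathcal P$ is open, $f_P>0$, and $P\mapsto\log f_P(w)$ has a continuous gradient $\dot\ell_P(w)$. Moreover, for all $P,Q\in\mathcal P$:

1. $|\log f_P(w)-\log f_Q(w)|\le S(w)|P-Q|$, where $\mathbb E_Pe^{cS}\le C$;
2. $\int|f_P-f_Q-(P-Q)'\dot\ell_Qf_Q|\le C|P-Q|^2$, and the eigenvalues of $I(Q)=\mathbb E_Q[\dot\ell_Q\dot\ell_Q']$ are at least $c$;
3. there are $\mathcal P$-valued estimators $\hat P_n$ such that, for all $n,u\ge1$,
$$F_{n,P}\big(n|\hat P_n-P|^2>Cu\big)\le Ce^{-u}.\tag{1}$$

Condition (M) covers Example 1 and allows cell probabilities to vanish.

An important instance of (S), which we label (E), is a full-rank exponential family on an open set $\mathcal P$ whose natural parameter is a $C^3$ diffeomorphism from a neighborhood of $\overline{\mathcal P}$ onto an open subset of the natural parameter space. There one may take $S=C(1+|T|)$, where $T$ is the sufficient statistic. Part 2 follows from Taylor's theorem, and part 3 from Bernstein's inequality for the sample mean of $T$.

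**Assumption 3.2.** $d\tilde\pi=\rho\,d\pi$ with $c\le\rho\le C$. For some $s\in(0,2]$ and some measurable $\dot\rho$ with $|\dot\rho|\le C$,
$$|\rho(P)-\rho(Q)-\dot\rho(Q)'(P-Q)|\le C|P-Q|^s\quad\text{for all }P,Q\in\mathcal P.$$

Only the ratio of the priors is restricted, so $\pi$ need not have a density. A ratio that is $C^2$ on a neighborhood of $\overline{\mathcal P}$ has $s=2$.

### 3.2 Bayesian Robust Forecasts

Call a problem *nontrivial* if there is a $P_0\in\mathcal P$ such that $\inf_d\int_AL(d,P)\,d\pi(P)>0$ for every neighborhood $A$ of $P_0$. In words, there is a point near which no single decision does as well as the oracle. Our main result is the following.

**Theorem 3.3.** *Let Assumptions 3.1 and 3.2 hold. There is a constant $C$, depending only on the sampling model and the constants in Assumption 3.2, such that:*

*(i) For every problem $(\mathcal D,R)$, every $n\ge1$, and every $1\le u\le n^{1/4}$,*
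$$\mathcal B_n(\tilde d_n)\le\Big(1+C\Big(\frac un\Big)^{s/2}\Big)\mathcal B_n^*+Ce^{-u}.\tag{2}$$

*(ii) Under (M), or under (S) with bounded $S$, inequality (2) holds for all $u\ge1$. Whenever $\mathcal B_n^*>0$,*
$$\frac{\mathcal B_n(\tilde d_n)}{\mathcal B_n^*}\le1+C\left(\frac{\log(en/\mathcal B_n^*)}{n}\right)^{s/2}.\tag{3}$$

*(iii) In every fixed nontrivial problem, $\{\tilde d_n\}$ is ratio-efficient.*

With $s=2$ and $u=a\log n$, part (i) gives relative loss $O(\log n/n)$ and remainder $O(n^{-a})$. In Example 1, part (ii) applies without any remainder and without any condition on $p_L$ and $p_U$ beyond measurability.

The next result shows that the theorem is sharp, already for binary forecasts.

**Proposition 3.4.** *Let $W_i\sim N(P,1)$, let $\pi$ be uniform on $(-1,1)$, and let $n$ be sufficiently large.*

*(i) Let $\rho(P)\propto e^P$. For every $u\in[4\log n,n/4]$ there is a binary problem with classification loss for which*
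$$\mathcal B_n^*\ge ne^{-u}\qquad\text{and}\qquad\mathcal B_n(\tilde d_n)\ge\Big(1+\frac u{4n}\Big)\mathcal B_n^*.$$

*(ii) For each $s\in(0,2]$ there are priors satisfying Assumption 3.2 with constants independent of $n$, and binary problems with classification loss, for which*
$$\mathcal B_n(\tilde d_n)\ge\mathcal B_n^*+c(n\log n)^{-s/2}.$$

For $s=2$, therefore, the factor $u/n$ in (2) is exact up to a constant, and further smoothness of the prior does not help. For every $s$, the exponent $s/2$ is exact. The problem used for $u=n/4$ does not depend on $n$, so nontriviality cannot be dropped from Theorem 3.3(iii).

**Remark 3.5.** Because $C$ does not depend on the problem, (2) applies to identified sets that shrink with $n$ and to inequalities that are nearly binding. Such cases are not captured by a directional derivative of a fixed function. □

**Remark 3.6.** Suppose (M) holds, $\mathcal P$ stays away from the boundary of the simplex, and $\pi$ has a density that is positive and $C^2$ near $\overline{\mathcal P}$. Consider bagging with the Bayesian bootstrap of Rubin (1981), discarding draws outside $\mathcal P$. Unless a cell is empty, which has probability at most $Ce^{-cn}$, this averages over the posterior for the prior proportional to $\prod_jP_j^{-1}$. This bagged forecast therefore satisfies Theorem 3.3(i) with $s=2$. □

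### 3.3 Quasi-Bayesian Forecasts

In case (E), let $\hat P$ be the maximum likelihood estimator on the neighborhood of $\overline{\mathcal P}$. Let $G_n$ be the distribution $N(\hat P,(nI(\hat P))^{-1})$ conditioned on $\mathcal P$. The quasi-Bayesian forecast $d_n^G$ minimizes $\int R(d,P)\,dG_n(P)$. It is arbitrary if $\hat P$ does not exist.

**Proposition 3.7.** *(i) Let (E) hold, let $\mathcal P$ be convex, and let $\pi$ have a Lipschitz density bounded away from zero. Then, uniformly over problems, $n\ge1$, and $1\le u\le n^{1/4}$,*
$$\mathcal B_n(d_n^G)\le\big(1+Cu^{3/2}n^{-1/2}\big)\mathcal B_n^*+Ce^{-u}.$$

*(ii) Let $W_i\sim N(\log P,1)$, with $\log P$ uniform on $(-1,1)$ under $\pi$. For every large $n$ there is a problem for which*
$$\mathcal B_n(d_n^G)\ge\mathcal B_n^*+cn^{-1/2}.$$

A change of prior and a Gaussian approximation both move the posterior by order $n^{-1/2}$. To leading order, the former is a shift in location, whose first-order effect on integrated risk vanishes. The latter changes skewness, which a loss function can exploit.

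### 3.4 Summary

Table 1 reports bounds on the order of the smallest $\epsilon_n$ such that $\mathcal B_n(d_n)\le(1+\epsilon_n)\mathcal B_n^*+n^{-4}$ in all problems. The lower bounds refer to the examples above.

| Forecast | Upper bound | Lower bound |
|---|---|---|
| Bayesian, $s=2$ | $\log n/n$ | $\log n/n$ |
| Bayesian, $s<2$ | $(\log n/n)^{s/2}$ | $(n\log n)^{-s/2}$ |
| Quasi-Bayesian | $(\log n)^{3/2}/\sqrt n$ | $1/\sqrt n$ |

*Table 1: Worst-case relative efficiency loss.*

## 4 Binary and Multinomial Forecasts

We now fix a problem with finite $\mathcal D$. Let $\Gamma$ be the set of $P\in\mathcal P$ at which $R(\cdot,P)$ has more than one minimizer, and let $\mathcal H^{k-1}$ denote Hausdorff measure. A *Lipschitz hypersurface* is a rotated graph of a Lipschitz function on $\mathbb R^{k-1}$, or a point if $k=1$.

**Assumption 4.1.**

1. (S) holds, $\mathcal P$ is convex, and $\pi$ has a continuous density that is bounded and bounded away from zero;
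2. each $R(d,\cdot)$ is Lipschitz;
3. $\Gamma$ is nonempty and lies in finitely many Lipschitz hypersurfaces, $\mathcal H^{k-1}(\overline\Gamma\setminus\Gamma)=0$, and every nonzero value of $L(\cdot,P)$ is at least $c\operatorname{dist}(P,\Gamma)$;
4. for some unit vector $v$ and all small $\varepsilon>0$, the set of $P$ satisfying $P,P+\varepsilon v\in\mathcal P$ and $\min_d\{L(d,P)+L(d,P+\varepsilon v)\}\ge c\varepsilon$ has volume at least $c\varepsilon$.

Part 3 is a margin condition. Part 4 says that the oracle does switch its forecast across some portion of the boundary. Directional differentiability is not required.

Write $P_{n,h}=P_0+h/\sqrt n$. Adapting the definition in CMS, we say that $\{d_n\}$ is *asymptotically equivalent to $\{d_n^*\}$ at $P_0$* if
$$F_{n,P_{n,h}}(d_n=d)-F_{n,P_{n,h}}(d_n^*=d)\to0\quad\text{for all }d\in\mathcal D,\ h\in\mathbb R^k.$$
CMS assume that limits and integrals may be interchanged. In place of that condition we use the moment bound
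$$\sup_{n,P}\ \mathbb E_P\big[(\sqrt n\,L(d_n,P))^3\big]<\infty.\tag{4}$$
Suppose $d_n$ minimizes the average of $R(d,\cdot)$ over a data-dependent distribution $G$ on $\mathcal P$, as plug-in and bagged forecasts do. By (A.5) below, (4) then holds whenever $\mathbb E_P\int(\sqrt n|P'-P|)^3\,dG(P')$ is uniformly bounded.

**Theorem 4.2.** *Let Assumption 4.1 hold. Then:*

*(i) $c/n\le\mathcal B_n^*\le C/n$ for all large $n$.*

*(ii) Under Assumption 3.2, $\mathcal B_n(\tilde d_n)/\mathcal B_n^*=1+O(n^{-s/2})$. For $s=2$ this order cannot be improved.*

*(iii) If $\{d_n\}$ satisfies (4) and is asymptotically equivalent to $\{d_n^*\}$ at $\mathcal H^{k-1}$-almost every point of $\Gamma$, then it is ratio-efficient.*

The order in part (i) is the familiar one. It shows that the CMS criterion is at least $cn^{(k-1)/2}$ for every forecast. When $k\ge2$, both sides of the identities in their Theorems 5.4 and 5.11 are therefore infinite, and the strict inequality in their Proposition 5.8 cannot hold. Part (iii) gives an informative version of those theorems in every dimension.

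The next result does the same for their proposition. Suppose each $R(d,\cdot)$ has a directional derivative $\dot R_{d,P_0}[\cdot]$ at $P_0$. For the decisions $d$ with $L(d,P_0)=0$, define
$$\Psi_d(z)=\mathbb E\,\dot R_{d,P_0}[z+Z^*],\qquad Z^*\sim N(0,I(P_0)^{-1}).$$
We say that there are *no limiting ties at $P_0$* if these derivatives exist and $d\mapsto\Psi_d(z)$ has a unique minimizer for almost every $z$.

**Proposition 4.3.** *Let Assumption 4.1 hold and let $1\le q\le k$. In some orthonormal coordinates, let $\mathcal M\subset\mathcal P$ be the graph of a measurable map $\zeta:A\to\mathbb R^q$, where $A\subset\mathbb R^{k-q}$ has positive measure. If $q=k$, let $\mathcal M$ be a point. Suppose that at every $P_0\in\mathcal M$ there are no limiting ties, and that $d_n$ and $d_n^*$ have different limit distributions under $P_{n,h}$ for some $h$. Then, for all large $n$,*
$$\mathcal B_n(d_n)/\mathcal B_n^*\ge1+c\,n^{-(q-1)/2}.$$

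For $q=1$ this is a converse to Theorem 4.2(iii). For $q=2$ the forecast may be ratio-efficient, but it is eventually strictly worse than every Bayesian robust forecast with $s>1$.

**Example 3 (continued).** Here $\Gamma=\{P:\max(P_1,P_2)=\frac14\}$, and Assumption 4.1 holds with $v=(1,0)'$. The plug-in forecast $\mathbb I[\max(\bar W_1,\bar W_2)\ge\frac14]$, where $\bar W$ is the sample mean, satisfies (4).

The proof of Proposition 4.3 shows that $d_n^*$ converges in distribution to the minimizer of $\Psi_d(Z)$, with $Z\sim N(h,I_2)$. Away from the corner this is also the limit of the plug-in forecast, which is therefore ratio-efficient.

At the corner, the two limits are $\mathbb I[\max_jZ_j>0]$ and $\mathbb I[\Psi(Z)>0]$, where $\Psi(z)=\mathbb E\max_j(z_j+Z_j^*)>\max_jz_j$. Since $\Psi$ is continuous, the limit distributions differ. Since $\Psi$ increases strictly along $(1,1)'$, there are no limiting ties. The relative loss of the plug-in forecast is thus at least $cn^{-1/2}$, compared with $O(n^{-1})$ for a Bayesian forecast under any smooth prior. □

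## 5 Conclusion

The efficiency of Bayesian robust forecasts is a property of the sampling model, and it requires no smoothness of the decision problem. A smooth change of prior has a worst-case relative cost of exact order $\log n/n$. Replacing the posterior by a Gaussian approximation or by a point estimate can cost far more. We leave open the corresponding rates for dependent data and for semiparametric models.

## Appendix: Proofs

### A.1 Preliminaries

The proof of Theorem 3.3 has two steps. Lemma A.2 bounds the cost of the wrong prior in terms of the value of $m$ further observations. Lemma A.3 bounds that value relative to $\mathcal B_n^*$.

We write $\mathbb E$ for expectation when $P\sim\pi$ and, given $P$, the observations $W_1,W_2,\dots$ are i.i.d. with density $f_P$. We abbreviate $L(d_n(X_n),P)$ to $L(d_n)$. Four facts are used repeatedly.

First, for every $d_n$ we have $c\mathcal B_n(\tilde d_n)\le\mathbb E[\rho(P)L(\tilde d_n)]\le\mathbb E[\rho(P)L(d_n)]\le C\mathcal B_n(d_n)$. Hence
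$$\mathcal B_n(\tilde d_n)\le C\mathcal B_n^*.\tag{A.1}$$

Second, when $d_n^*$ exists,
$$\mathcal B_n(d_n)-\mathcal B_n^*=\mathbb ED_n,\qquad D_n:=\int\big(R(d_n,P')-R(d_n^*,P')\big)\,d\Pi_n(P')\ge0.\tag{A.2}$$

Third, an estimator satisfying (1) also exists under (M). From a countable dense subset of $\mathcal P$, choose the first point whose distance to the empirical frequencies is within $1/n$ of the infimum, and apply Hoeffding's inequality.

Fourth, consider an average of $N$ i.i.d. variables with values in $[0,b]$ and variance at most $\sigma^2$. By Bernstein's inequality, it exceeds its mean by more than $\sqrt{2\sigma^2u/N}+bu/N$ with probability at most $e^{-u}$. The same holds for the lower tail.

### A.2 Supplementary Lemmas: Arbitrary Loss

**Lemma A.1.** *Under Assumption 3.1 there is a bounded, jointly measurable function $\psi_Q(w)\in\mathbb R^k$ such that*
$$|\mathbb E_P\psi_Q(W_1)-(P-Q)|\le C|P-Q|^2\quad\text{for all }P,Q\in\mathcal P.$$

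*Proof.* Under (M), take $\psi_Q(w)=(\mathbb I[w=j])_{j\le k}-Q$.

Under (S), note that $|\dot\ell_Q|\le S$, and put $\varphi_Q=\dot\ell_Q\mathbb I[S\le M]$. For large $M$, the matrices
$$J_Q=\mathbb E_Q[\varphi_Q\dot\ell_Q']=I(Q)-\mathbb E_Q\big[\dot\ell_Q\dot\ell_Q'\mathbb I[S>M]\big]$$
are uniformly positive definite. Part 2 of (S) gives $\mathbb E_P\varphi_Q-\mathbb E_Q\varphi_Q=J_Q(P-Q)+O(|P-Q|^2)$. Take $\psi_Q=J_Q^{-1}(\varphi_Q-\mathbb E_Q\varphi_Q)$. ∎

**Lemma A.2.** *Under Assumptions 3.1 and 3.2 there is an integer $m$, independent of $n$ and of the problem, such that for every forecast $d_n$,*
$$\mathcal B_n(\tilde d_n)-\mathcal B_n(d_n)\le2^m\big(\mathcal B_n(d_n)-\mathcal B_{n+m}^*\big)+C\,\mathbb E\big[|\hat P_n-P|^s\big(L(\tilde d_n)+L(d_n)\big)\big].$$

*Proof.* Put
$$Q=\hat P_n,\qquad b=\dot\rho(Q)/\rho(Q),\qquad r=\rho(P)/\rho(Q),\qquad\Delta=L(\tilde d_n)-L(d_n).$$
Given $X_n$, the measure $r\,d\Pi_n$ is a positive multiple of the $\tilde\pi$-posterior. The definition of $\tilde d_n$ therefore gives $\mathbb E[r\Delta]\le0$.

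Fix an integer $m\ge1$ such that $2|b'\psi_Q(w)|\le m$ for all $Q$ and $w$. Using $m$ further observations, define
$$K=\prod_{i=n+1}^{n+m}\Big(1+\frac2m\,b'\psi_Q(W_i)\Big)\in[0,2^m].$$
By Lemma A.1 and the boundedness of $\mathcal P$,
$$\bar K:=\mathbb E[K\mid X_n,P]=\Big(1+\frac2m\,b'\!\int\psi_Qf_P\Big)^m=1+2b'(P-Q)+O(|P-Q|^2).$$
Assumption 3.2 gives $r=1+b'(P-Q)+O(|P-Q|^s)$. Hence $\xi=1-2r+\bar K$ satisfies $|\xi|\le C|P-Q|^s$.

Now consider the forecast based on $n+m$ observations that follows $\tilde d_n$ with probability $2^{-m}K$ and follows $d_n$ otherwise. Since $\Delta$ does not involve the further observations, the integrated excess maximum risk of this forecast is $\mathcal B_n(d_n)+2^{-m}\mathbb E[\bar K\Delta]$. This is at least $\mathcal B_{n+m}^*$, so
$$-\mathbb E[\bar K\Delta]\le2^m\big(\mathcal B_n(d_n)-\mathcal B_{n+m}^*\big).$$
The lemma follows from the identity $\mathbb E\Delta=2\mathbb E[r\Delta]-\mathbb E[\bar K\Delta]+\mathbb E[\xi\Delta]$ and the bound $|\Delta|\le L(\tilde d_n)+L(d_n)$. ∎

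**Lemma A.3.** *Let Assumption 3.1 hold. There are constants $c_1\in(0,1)$ and $C$, depending only on the sampling model, such that*
$$\mathcal B_n^*\le(1+Cu/n)\,\mathcal B_{n+1}^*+Ce^{-u}$$
*for $1\le u\le c_1n$. Under (S) with unbounded $S$, we also require $u\le n^{1/4}$.*

*Proof.* *Step 1: Simulating an observation.* Let $n_1=\lceil n/2\rceil$ and $n_2=n+1-n_1$, so that both are at least $n/2$. From the first $n_1$ observations compute a probability density $\hat f$, specified below. Draw one point from $\hat f$ and insert it at a uniformly random position among the remaining $n_2-1$ observations. Applying any forecast $d_{n+1}$ to the enlarged sample defines a forecast $d_n'$.

Given the first block, the second block has density
$$\frac1{n_2}\sum_i\hat f(w_i)\prod_{j\ne i}f_P(w_j).$$
Write $\hat f=\lambda f_P+(\hat f-8f_P)_+$, where $\lambda=\min(\hat f/f_P,8)$ and we set $\lambda=0$ where $f_P=0$. Put
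$$\eta=\int(\hat f-8f_P)_+,\qquad\sigma^2=\int(\lambda-1)^2f_P,\qquad\Lambda=\frac1{n_2}\sum_{i=n_1+1}^{n+1}\lambda(W_i).$$
Since $0\le L\le1$, for any event $\mathcal G$ determined by the first block and $P$,
$$\mathbb E_PL(d_n')\le F_{n_1,P}(\mathcal G^c)+\mathbb E_P[\mathbb I_{\mathcal G}\,\eta]+\mathbb E_P[\mathbb I_{\mathcal G}\,\Lambda L(d_{n+1})].\tag{A.3}$$
The last expectation refers to a genuine sample of size $n+1$. Given the first block, the terms of $\Lambda$ are i.i.d. in $[0,8]$, with mean at most one and variance at most $\sigma^2$.

Steps 2 and 3 construct $\hat f$ and $\mathcal G$ such that $F_{n_1,P}(\mathcal G^c)\le Ce^{-u}$ and, on $\mathcal G$, both $\eta\le Ce^{-u}$ and $\sigma^2\le Cu/n$. On $\mathcal G$, Bernstein's inequality then gives $\Lambda\le1+Cu/n$ with conditional probability at least $1-e^{-u}$. Since $\Lambda\le8$, (A.3) yields
$$\mathbb E_PL(d_n')\le(1+Cu/n)\,\mathbb E_PL(d_{n+1})+Ce^{-u}.$$
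Integrating over $P$ and taking the infimum over $d_{n+1}$ proves the lemma.

*Step 2: Case (S).* Let $Q=\hat P_{n_1}$, $\hat f=f_Q$, and $\delta=|Q-P|$. The map $x\mapsto\min(e^x,8)$ is Lipschitz, so $|\lambda-1|\le8S\delta$. Also, $f_Q>8f_P$ implies $S\delta>\log8$. The exponential moments of $S$ under $P$ and $Q$ therefore give
$$\sigma^2\le C\delta^2,\qquad\eta\le F_{1,Q}(S\delta>\log8)\le Ce^{-c/\delta}.\tag{A.4}$$
Take $\mathcal G=\{n_1\delta^2\le Cu\}$ as in (1). If $u\le n^{1/4}$, then on $\mathcal G$
$$\eta\le Ce^{-c\sqrt{n/u}}\le Ce^{-cu^{3/2}}\le Ce^{-u}.$$
If $S$ is bounded and $c_1$ is small, then $\eta=0$ on $\mathcal G$ for all $u\le c_1n$.

*Step 3: Case (M).* Let $a=u/n_1$, and choose $c_1$ so that $a\le1/(8k)$. Let $\hat p_j$ be the empirical frequencies in the first block. Set $\check p_j=\hat p_j\mathbb I[\hat p_j\ge4a]$ and $\hat f_j=\check p_j/\sum_l\check p_l$. The denominator lies in $[1-4ka,1]\subset[\frac12,1]$. Let
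$$\mathcal G=\big\{|\hat p_j-P_j|\le\sqrt{2P_ja}+a\ \text{ for all }j\big\},$$
which has probability at least $1-2ke^{-u}$. On $\mathcal G$ there are two kinds of cells.

- If $\hat p_j\ge4a$, then $P_j\ge a$. Hence $|\hat p_j-P_j|\le3\sqrt{P_ja}\le3P_j$.
- If $\hat p_j<4a$, then $P_j\le5a+\sqrt{2P_ja}\le6a+P_j/2$. Hence $P_j\le12a$.

It follows that $\check p_j\le4P_j$ and $\hat f_j\le8P_j$, so $\eta=0$. Moreover,
$$\sum_{j:P_j>0}\frac{(\check p_j-P_j)^2}{P_j}\le12ka,\qquad|\hat f_j-\check p_j|\le32kaP_j.$$
Together these give $\sigma^2\le Ca\le Cu/n$. ∎

### A.3 Supplementary Lemmas: Discrete Forecasts

Define $e_n(P)=(1+\sqrt n\operatorname{dist}(P,\Gamma))^{-2}$. The posterior tail bound in the next proof is a standard testing argument in the manner of Schwartz (1965).

**Lemma A.4.** *Let Assumption 4.1 hold. Then:*

*(i) $\int_{\mathcal P}e_n(P)\,dP\le Cn^{-1/2}$;*

*(ii) any forecast satisfying (4) has $\sqrt n\,\mathbb E_PL(d_n)\le Ce_n(P)$;*

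*(iii) $d_n^*$ satisfies (4) and $\sqrt n\,(\mathbb E_P[L(d_n^*)^2])^{1/2}\le Ce_n(P)$. Under Assumption 3.2, so does $\tilde d_n$.*

*Proof.* *Part (i).* Let $\Gamma_1,\dots,\Gamma_J$ be the hypersurfaces covering $\Gamma$. Define $e_{nj}$ as $e_n$ with $\Gamma_j$ in place of $\Gamma$, so that $e_n\le\max_je_{nj}$. If $\Gamma_j$ is the graph of $\zeta_j$, substitute $P=(y,\zeta_j(y)+t/\sqrt n)$. Then $dP=n^{-1/2}\,dt\,dy$, the variable $y$ ranges over a bounded set, and $e_{nj}(P)\le C(1+|t|)^{-2}$ because $\zeta_j$ is Lipschitz. Integrating proves the claim.

*Part (ii).* The variable $V=\sqrt nL(d_n)$ is either zero or at least $x=c\sqrt n\operatorname{dist}(P,\Gamma)$. Thus $\mathbb E_PV\le x^{-2}\mathbb E_PV^3$. Combine this with $\mathbb E_PV\le C$.

*Part (iii).* If $d$ minimizes $\int R(\cdot,P')\,dG(P')$, then comparison with the oracle decision at $P$ gives
$$L(d,P)\le C\int|P'-P|\,dG(P').\tag{A.5}$$
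We claim that, uniformly in $n$, $P$, and $t>0$,
$$\mathbb E_P\,\Pi_n(H)\le Ce^{-ct^2},\qquad H:=\{P':\sqrt n|P'-P|>t\}.\tag{A.6}$$
By (A.5) and Jensen's inequality, the claim implies that $V=\sqrt nL(d_n^*)$ has a uniformly bounded sixth moment. The result then follows from $\mathbb E_PV^2\le\min(C,x^{-4}\mathbb E_PV^6)$.

To prove the claim, use $|f_P/f_Q-1|\le S|P-Q|e^{S|P-Q|}$. For small $|P-Q|$ this gives
$$\mathbb E_Q\big[(dF_{n,P}/dF_{n,Q})^2\big]\le(1+C|P-Q|^2)^n.\tag{A.7}$$
Let $A=\{Q\in\mathcal P:|Q-P|\le c_0/\sqrt n\}$ with $c_0$ small. Convexity of $\mathcal P$ gives $\pi(A)\ge cn^{-k/2}$.

Put $E=\{\sqrt n|\hat P_n-P|\le t/2\}$ and $U=\Pi_n(H)\mathbb I_E\in[0,1]$. By Cauchy–Schwarz and (A.7), $(\mathbb E_PU)^2\le C\mathbb E_QU$ for $Q\in A$. Averaging over $A$ and applying Bayes' formula,
$$(\mathbb E_PU)^2\le Cn^{k/2}\int\mathbb E_QU\,d\pi(Q)=Cn^{k/2}\int_HF_{n,P'}(E)\,d\pi(P').$$
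For $P'\in H$, the event $E$ implies $|\hat P_n-P'|\ge|P'-P|/2$. By (1), the right-hand side is at most $C\int_{|h|>t}e^{-c|h|^2}dh$. Since also $F_{n,P}(E^c)\le Ce^{-ct^2}$, the claim follows.

The argument uses only upper and lower bounds on the prior density, so it applies equally to $\tilde\pi$. ∎

### A.4 Main Results

*Proof of Theorem 3.3.* *Parts (i) and (ii).* If $u>c_1n$, then (2) follows from (A.1). Otherwise, apply Lemma A.3 at sample sizes $n,\dots,n+m-1$. As $\mathcal B_n^*$ is nonincreasing in $n$,
$$\mathcal B_n^*-\mathcal B_{n+m}^*\le C(u/n)\mathcal B_n^*+Ce^{-u}.$$
By (1) and the boundedness of $\mathcal P$, the last term in Lemma A.2 is at most
$$C(u/n)^{s/2}\big(\mathcal B_n(\tilde d_n)+\mathcal B_n(d_n)\big)+Ce^{-u}.$$
Let $\mathcal B_n(d_n)\downarrow\mathcal B_n^*$ in Lemma A.2, and use (A.1) and $u/n\le(u/n)^{s/2}$. This proves (2) on both of the stated ranges.

For (3), take $u=\log(en/\mathcal B_n^*)$, so that $e^{-u}\le\mathcal B_n^*/n\le(u/n)^{s/2}\mathcal B_n^*$.

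*Part (iii).* In the notation of Lemma A.2, we have $\mathbb E\Delta\le\mathbb E[(1-r)\Delta]$ and $|1-r|\le C|\hat P_n-P|^{\min(s,1)}$. Using (1) and (A.1) as above gives, for all $u\ge1$,
$$\mathcal B_n(\tilde d_n)\le\big(1+C(u/n)^{\min(s,1)/2}\big)\mathcal B_n^*+Ce^{-u}.$$
It therefore suffices to show that $\mathcal B_n^*>0$ and $\log(en/\mathcal B_n^*)=o(n)$.

Let $P_0$ be as in the definition of nontriviality, and fix $\varepsilon>0$. There are a neighborhood $A$ of $P_0$ and events of $F_{n,P_0}$-probability at least $\frac12$ on which
$$\prod_if_P(W_i)\ge e^{-\varepsilon n}\prod_if_{P_0}(W_i)\quad\text{for all }P\in A.$$
Under (M), choose $A$ so that $P_j\ge e^{-\varepsilon}P_{0j}$ for all $j$. Under (S), use the event $\sum_iS(W_i)\le2n\mathbb E_{P_0}S$ and a small ball $A$. Consequently,
$$\mathcal B_n^*\ge\tfrac12e^{-\varepsilon n}\inf_d\int_AL(d,P)\,d\pi(P).$$
The infimum is positive and $\varepsilon$ is arbitrary, which completes the proof. ∎

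*Proof of Proposition 3.4.* Let $p_L=p_U=(1+g)/2$ with $|g|\le1$. Then $L(0,P)=g(P)_+$ and $L(1,P)=(-g(P))_+$. The posterior $\Pi_n$ is $N(\bar W,1/n)$ conditioned on $(-1,1)$. Write $\Phi$ and $\phi$ for the standard normal distribution function and density.

*Part (i).* The $\tilde\pi$-posterior replaces $\bar W$ by $\bar W+1/n$. Let $g$ be odd, nonnegative on $(0,1)$, and not almost everywhere zero. By symmetry, $d_n^*=\mathbb I[\bar W>0]$ and $\tilde d_n=\mathbb I[\bar W>-1/n]$ almost surely. With $\delta=n^{-1/2}$,
$$\begin{aligned}\mathcal B_n^*&=\int_0^1g(P)\,\Phi(-\sqrt nP)\,dP,\\ \mathcal B_n(\tilde d_n)&=\int_0^1g(P)\,\frac{\Phi(-\sqrt nP-\delta)+\Phi(-\sqrt nP+\delta)}2\,dP.\end{aligned}\tag{A.8}$$
For $x\ge0$,
$$\frac{\Phi(-x-\delta)+\Phi(-x+\delta)}2=e^{-\delta^2/2}\int_x^\infty\cosh(\delta y)\phi(y)\,dy\ge e^{-\delta^2/2}\cosh(\delta x)\Phi(-x).$$
Take $g(P)=\operatorname{sign}(P)\,\mathbb I[|P|\ge\sqrt{u/n}]$. For large $n$,
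$$\frac{\mathcal B_n(\tilde d_n)}{\mathcal B_n^*}\ge\Big(1-\frac1{2n}\Big)\Big(1+\frac u{2n}\Big)\ge1+\frac u{4n}.$$
Since $u\ge4\log n$, we also have, for large $n$,
$$\mathcal B_n^*\ge n^{-1/2}\Phi(-\sqrt u-1)\ge cn^{-1/2}e^{-0.6u}\ge ne^{-u}.$$

*Part (ii).* Put $\tau=\sqrt{4n\log n}$ and $\varepsilon=\tau^{-s}$, and take
$$\rho(P)=1+\varepsilon\sin(\tau P),\qquad g(P)=\tfrac12\big(\sin(\tau P)-\varepsilon/4\big).$$
Assumption 3.2 holds with uniform constants, using $\dot\rho=0$ if $s\le1$ and $\dot\rho=\rho'$ if $s>1$.

On the event $|\bar W|\le\frac12$, truncation of the posterior has an exponentially small effect. Since $e^{-\tau^2/(2n)}=n^{-2}$, the posterior means of $\sin(\tau P)$ and $\cos(2\tau P)$ are $O(n^{-2})=o(\varepsilon)$. Hence, uniformly on this event,
$$\int g\,d\Pi_n=-\varepsilon/8+o(\varepsilon),\qquad\int\rho g\,d\Pi_n=\varepsilon/8+o(\varepsilon).$$
There $\tilde d_n=1$, $d_n^*=0$, and $D_n\ge\varepsilon/9$. The probability of the event tends to $\frac12$, so (A.2) gives the result. ∎

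*Proof of Proposition 3.7.* *Part (i).* By enlarging $C$ we may assume that $n$ is large. By Bernstein's inequality for the sufficient statistic, $\hat P$ exists and $n|\hat P-P|^2\le C_1u$, except with probability $Ce^{-u}$. Let $E$ be the event that $\hat P$ exists and $n\operatorname{dist}(\hat P,\mathcal P)^2\le C_1u$. On $E$, let
$$A=\{P'\in\mathcal P:n|P'-\hat P|^2\le C_2u\},\qquad C_2\ge4C_1.$$
By convexity of $\mathcal P$, the untruncated Gaussian distribution gives $\mathcal P$ mass at least $ce^{-Cu}$ on $E$. For large $C_2$ we therefore have $G_n(A^c)\le e^{-u}$ on $E$. By iterated expectations, $\mathbb E[\mathbb I_E\Pi_n(A^c)]\le Ce^{-u}$.

In an exponential family, the log likelihood at $\hat P$ minus that at $P'$ equals $n$ times the Kullback–Leibler divergence of $f_{P'}$ from $f_{\hat P}$. This is
$$\tfrac n2(P'-\hat P)'I(\hat P)(P'-\hat P)+O(n|P'-\hat P|^3).$$
The log prior density is Lipschitz. Thus the density ratio of $\Pi_n(\cdot\mid A)$ and $G_n(\cdot\mid A)$ lies in $[e^{-\epsilon},e^\epsilon]$, where $\epsilon=Cu^{3/2}n^{-1/2}$ is bounded.

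Conditioning a probability measure on $A$ changes the mean of a $[0,1]$-valued function by at most the mass of $A^c$. Pass from $\Pi_n$ to $G_n$, use the definition of $d_n^G$, and pass back. On $E$ this gives, for every $d$,
$$\int L(d_n^G,\cdot)\,d\Pi_n\le e^{2\epsilon}\int L(d,\cdot)\,d\Pi_n+C\big(\Pi_n(A^c)+G_n(A^c)\big).$$
Set $d=d_n$, take expectations, add the probability of $E^c$, and take the infimum over $d_n$.

*Part (ii).* Let
$$g(x)=-1+e^{1/2}(\cos x-\sin x)+\tfrac12e^2\sin2x,$$
so that $|g|<10$. For $Z\sim N(0,1)$,
$$\bar g(x):=\mathbb Eg(x+Z)=-(1-\cos x)(1+\sin x)\le0,$$
with $\bar g(0)=\bar g'(0)=0$ and $\bar g'''(0)=-3$. Let $\mathcal D$ consist of all angles $z$ and one further decision $*$, and set
$$R(z,P)=\tfrac12-\tfrac1{20}g(\sqrt n\log P-z),\qquad R(*,P)=\tfrac12-\tfrac1{20\sqrt n}.$$
As $R(d,\cdot)$ is affine in four bounded functions of $P$, it is, up to an additive constant, an expected loss for a five-valued outcome.

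Suppose $|\bar W|\le\frac12$. The posterior mean of $g(\sqrt n\log P-z)$ is $\bar g(\sqrt n\bar W-z)+O(e^{-cn})$. Under $\Pi_n$, every angle is therefore worse than $*$ by at least $1/(21\sqrt n)$.

Under $G_n$, the parameter is distributed as $e^{\bar W}(1+Z/\sqrt n)$, up to an exponentially small truncation. On $|Z|\le\sqrt n/4$,
$$\sqrt n\log(1+Z/\sqrt n)=Z-Z^2/(2\sqrt n)+O(|Z|^3/n).$$
Integration by parts gives $\mathbb E[Z^2g'(Z)]=\bar g'(0)+\bar g'''(0)=-3$. Hence
$$\int g(\sqrt n\log P-\sqrt n\bar W)\,dG_n(P)=\frac3{2\sqrt n}+O(1/n).$$
Under $G_n$, the angle $\sqrt n\bar W$ is thus strictly better than $*$, so $d_n^G$ is an angle. The event $|\bar W|\le\frac12$ has probability tending to $\frac12$, and (A.2) gives the result. ∎

*Proof of Theorem 4.2.* *Part (i).* The upper bound follows from Lemma A.4.

For the lower bound, let $\varepsilon=c_0/\sqrt n$. If $c_0$ is small, then by (A.7) the total variation distance between $F_{n,P}$ and $F_{n,P+\varepsilon v}$ is at most $\frac12$. On the set in Assumption 4.1.4, every forecast therefore satisfies
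$$\mathbb E_PL(d_n,P)+\mathbb E_{P+\varepsilon v}L(d_n,P+\varepsilon v)\ge c\varepsilon/2.$$
Integrating over that set gives $\mathcal B_n(d_n)\ge c\varepsilon^2$.

*Part (ii).* By Lemma A.4, both $d_n=d_n^*$ and $d_n=\tilde d_n$ satisfy
$$\int\big(\mathbb E_P[L(d_n)^2]\big)^{1/2}\,d\pi(P)\le C/n.\tag{A.9}$$
Apply (A.3) to $d_{n+1}^*$, with $\hat f$ as in Step 2 of Lemma A.3 and with $\mathcal G$ the whole sample space. By (A.4) and (1),
$$\mathbb E_P\eta\le C\,\mathbb E_P\delta^4\le Cn^{-2},\qquad\mathbb E_P[(\Lambda-1)_+^2]\le\mathbb E_P\sigma^2/n_2\le Cn^{-2}.$$
Cauchy–Schwarz and (A.9) now give $\mathcal B_n^*-\mathcal B_{n+1}^*\le Cn^{-2}$. They also bound the last term of Lemma A.2, with $d_n=d_n^*$, by $Cn^{-1-s/2}$. Hence $\mathcal B_n(\tilde d_n)-\mathcal B_n^*\le Cn^{-1-s/2}$, and part (i) gives the ratio.

For sharpness, take $g(P)=P$ in (A.8). This problem satisfies Assumption 4.1. We have $\int_0^\infty x\Phi(a-x)\,dx=\frac12\mathbb E[(a-Z)_+^2]$ for $Z\sim N(0,1)$. Up to exponentially small terms, it follows that
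$$\mathcal B_n^*=\frac1{4n},\qquad\mathcal B_n(\tilde d_n)=\frac1{4n}\Big(1+\frac1n\Big).$$

*Part (iii).* Let $\Delta_n(P)=\sqrt n\,|\mathbb E_PL(d_n)-\mathbb E_PL(d_n^*)|$ on $\mathcal P$, and let $\Delta_n=0$ elsewhere. By Lemma A.4, $\Delta_n\le Ce_n$. Thus $\Delta_n(P_{n,h})\to0$ for every $h$ if $P_0\notin\overline\Gamma$.

The same is true if asymptotic equivalence holds at $P_0\in\Gamma$. To see this, write each expectation as a sum over $d$. If $L(d,P_0)=0$, then $\sqrt nL(d,P_{n,h})\le C|h|$, and the difference between the two probabilities of choosing $d$ vanishes. If $L(d,P_0)>0$, then by (4) the term is at most $C(\sqrt nL(d,P_{n,h}))^{-2}\to0$.

By hypothesis and Assumption 4.1.3, these two cases cover $\mathcal H^{k-1}$-almost every point of each $\Gamma_j$. In the notation of the proof of Lemma A.4,
$$n\big(\mathcal B_n(d_n)-\mathcal B_n^*\big)\le C\sum_{j=1}^J\sqrt n\int\min\{\Delta_n(P),Ce_{nj}(P)\}\,dP.$$
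Substitute $P=(y,\zeta_j(y)+t/\sqrt n)$ in the $j$th term. The integrand is at most $C(1+|t|)^{-2}$, vanishes for $y$ outside a bounded set, and tends to zero for almost every $(y,t)$. By dominated convergence the sum tends to zero. Part (i) completes the proof. ∎

*Proof of Proposition 4.3.* Fix $P_0\in\mathcal M$. Part 1 of (S) and dominated convergence make $I(\cdot)$ continuous. The model is therefore differentiable in quadratic mean and locally asymptotically normal (van der Vaart, 2000, Lemma 7.6 and Theorem 7.2). In particular, the sequences $F_{n,P_{n,h}}$ are mutually contiguous, and under $P_{n,h}$
$$Z_n:=I(P_0)^{-1}n^{-1/2}\sum_i\dot\ell_{P_0}(W_i)\rightsquigarrow N(h,I(P_0)^{-1}).$$

We apply the Bernstein–von Mises theorem (van der Vaart, 2000, Theorem 10.1). Besides quadratic mean differentiability and nonsingular information, it requires a continuous positive prior density at $P_0$ and uniformly consistent tests of $P_0$ against the complement of each neighborhood. These tests exist by (1). The theorem states that the total variation distance between the posterior of $\sqrt n(P-P_0)$ and $N(Z_n,I(P_0)^{-1})$ tends to zero in probability under $P_0$.

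Define
$$V_n(d)=\sqrt n\int\Big(R(d,P)-\min_{d'}R(d',P_0)\Big)\,d\Pi_n(P).$$
The functions $h\mapsto\sqrt n(R(d,P_{n,h})-R(d,P_0))$ are uniformly Lipschitz, so they converge to $\dot R_{d,P_0}$ uniformly on compact sets. They are bounded by $C|h|$, and (A.6) controls the posterior tails. Hence $V_n(d)=\Psi_d(Z_n)+o_p(1)$ if $L(d,P_0)=0$, and $V_n(d)\to\infty$ in probability otherwise. By contiguity, both statements hold under every $P_{n,h}$.

The $\Psi_d$ are continuous and there are no limiting ties. Thus $d_n^*$ converges in distribution to the minimizer of $\Psi_d(Z)$, where $Z\sim N(h,I(P_0)^{-1})$. For the same reason, the gap $\gamma_n$ between the two smallest values of $V_n$ satisfies
$$\lim_{\varepsilon\downarrow0}\ \limsup_nF_{n,P_{n,h}}(\gamma_n\le\varepsilon)=0.$$

The limit distributions of $d_n$ and $d_n^*$ differ for some $h$, so $\liminf_nF_{n,P_{n,h}}(d_n\ne d_n^*)>0$ for that $h$. By mutual contiguity, applied along subsequences, this holds for every $h$. Since $\sqrt nD_n\ge\gamma_n\mathbb I[d_n\ne d_n^*]$, we obtain
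$$\liminf_n\sqrt n\,\mathbb E_{P_{n,h}}D_n>0\quad\text{for all }P_0\in\mathcal M,\ h\in\mathbb R^k.$$

Finally, substitute $P=(y,\zeta(y)+t/\sqrt n)$ in (A.2). Because $D_n\ge0$,
$$n^{(q+1)/2}\big(\mathcal B_n(d_n)-\mathcal B_n^*\big)\ge c\int_A\int_{\mathbb R^q}\mathbb I[P\in\mathcal P]\,\sqrt n\,\mathbb E_PD_n\,dt\,dy.$$
By Fatou's lemma, the right-hand side has a positive lower limit. Dividing by $\mathcal B_n^*\le C/n$ proves the proposition. ∎
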